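# Steepest descent with midpoints and dimension-free solvability of vector optimization problems with variable domination structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence proofs for descent methods under a variable domination structure usually assume that all cones lie in one pointed cone. We drop this assumption and consider smooth, possibly nonconvex problems on bounded convex sets. We ask for which continuous structures approximate stationary points can be computed with a number of evaluations independent of the number of variables. We prove that one method, which uses only steepest descent steps and midpoints, has such a bound whenever any algorithm does, even a randomized one of higher order. This happens exactly when the structure satisfies an Ekeland-type principle in Hilbert space. Cycles of improvements are not by themselves an obstruction: the principle holds if no cycle can be contracted within the region lying between cycles. In contrast, if the cones share a solid subcone and two cycles lie on opposite sides of a point with respect to it, exponentially many evaluations are needed at fixed accuracy. A family of Bishop–Phelps structures with three objectives displays the transition. The dimension-free bounds are not explicit.

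**Keywords.** Bishop–Phelps cone; Improvement cycle; Oracle complexity; Steepest descent-like method; Variable domination structure.

## 1. Introduction

In medical image registration, portfolio selection and location theory, the importance of each criterion may depend on the current values of all criteria; see [7]. Following Yu [19], such preferences are modelled by a *domination structure* $K:\mathbb R^m\rightrightarrows\mathbb R^m$. Here every $K(y)$ is a closed, convex, pointed cone with nonempty interior. Given a bounded closed convex set $X$ and a smooth map $F:X\to\mathbb R^m$, we study
$$K-\min F(x),\qquad x\in X. \tag{VVOP}$$

**Definition 1.1.** A point $x^*\in X$ is a *nondominated solution* if $F(x^*)-F(x)\notin K(F(x))\setminus\{0\}$ for all $x\in X$. It is *stationary* if no $u\in X$ satisfies $\nabla F(x^*)(u-x^*)\in-\operatorname{int}K(F(x^*))$.

For continuous structures, nondominated solutions are stationary, and stationarity is what a local method can aim at without convexity. The main examples are the Bishop–Phelps cones
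$$K(y)=\{z:\|z\|\le l(y)^Tz\},\qquad l \text{ continuous},\quad\|l(y)\|>1. \tag{1.1}$$

The steepest descent method for a fixed cone is due to Fliege and Svaiter [9] and Graña Drummond and Svaiter [11]. One of its main merits is that the number of iterations needed for a given accuracy does not depend on the number $n$ of variables; see [10], and [18] for lower bounds. Bello Cruz and Bouza [1] extended the method to variable orders, and Bouza and Tammer [5] adapted it to the nondomination relation of (1.1). Both convergence analyses place all cones inside one fixed pointed cone. A single weighted sum of the objectives then decreases at every step.

Without that hypothesis, a chain of improvements can return to its starting value. Such cycles were studied by Ville and by Hurwicz and Richter in consumer theory [14]. They also obstruct the existence of Lyapunov functions for cone fields [3]. This leads to two questions. For which structures does a dimension-free method exist at all? And can it be built from steepest descent steps?

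We obtain the following results for continuous structures and objectives with Lipschitz derivative.

1. Closing the starting point under steepest descent steps and midpoints gives a method that terminates for every structure (Proposition 3.1). It has a dimension-free bound as soon as any algorithm has one. The structures in question are exactly those for which every problem on a bounded closed convex subset of a Hilbert space has approximate stationary points (Theorem 4.1). For $m=1$, this property follows from Ekeland's principle [8].
2. The property holds whenever no cycle is contractible in the *core* of $K$, the set of points lying between cycles (Theorem 5.1). This covers structures that admit no strictly monotone smooth scalarization.
3. If the cones share a solid subcone, and two cycles lie on opposite sides of a point with respect to it, then every randomized algorithm needs $2^{\Omega(n)}$ evaluations at fixed accuracy (Theorem 6.1). This remains true for problems whose only stationary point is the unique nondominated solution.

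In Example 7.1, the last two results locate the transition between bounded and exponential complexity to any prescribed precision. Our upper bounds come from compactness arguments, and we make no claim of practical efficiency. We also do not claim that the condition of Theorem 5.1 is necessary.

Several tools are borrowed. Searching the convex hull of earlier points is the idea of simplicial decomposition [13]. Section 4 uses resisting oracles [16] and random embeddings as in [6]. Section 6 adapts the hidden path of Hirsch, Papadimitriou and Vavasis [12], routed through a code as in Rubinstein [17]; see [2] for a related infinite-dimensional phenomenon and [4] for min-max problems. The bounds of [12, 17] concern an arbitrary unknown vector field with $n$ components. Here $K$ is fixed and known, and as few as three scalar functions are unknown.

Section 2 fixes the setting and Section 3 presents the method. Sections 4 and 5 analyse its convergence. Section 6 contains the exponential bound, and Section 7 gives examples.

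## 2. Preliminaries

Norms of vectors are Hilbert norms, and linear maps carry the operator norm. The closed ball with center $x$ and radius $r$ is $B(x,r)$.

Throughout, $K$ is *continuous* in the following sense. There is a continuous function $\varphi:\mathbb R^m\times\mathbb R^m\to\mathbb R$, sublinear in its second argument, such that
$$\varphi(y,z)<0\iff z\in-\operatorname{int}K(y).$$
For (1.1), take $\varphi(y,z)=l(y)^Tz+\|z\|$. The function $\varphi(y,\cdot)$ is the support function of a compact convex set $G(y)$, which is Hausdorff continuous in $y$. We have $\langle w,z\rangle>0$ for $w\in G(y)$ and $z\in\operatorname{int}K(y)$.

**Definition 2.1.** Let $M\ge1$. An *$M$-problem* in a Hilbert space $H$ consists of a nonempty closed convex set $X\subset B(0,M)$, a map $F:X\to\mathbb R^m$ and linear maps $\nabla F(x):H\to\mathbb R^m$ such that, for $x,x'\in X$,
$$\begin{gathered}\|F(x)\|\le M,\qquad\|\nabla F(x)\|\le M,\qquad\|\nabla F(x')-\nabla F(x)\|\le M\|x'-x\|,\\ \|F(x')-F(x)-\nabla F(x)(x'-x)\|\le\tfrac M2\|x'-x\|^2.\end{gathered}\tag{2.1}$$

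For $x\in X$, consider the constrained form of the direction problem of [5]:
$$\min_{u\in X}\ \varphi\big(F(x),\nabla F(x)(u-x)\big)+\tfrac12\|u-x\|^2. \tag{2.2}$$
Denote its unique solution by $T(x)$ and its value by $-s(x)\le0$. We call $x$ *$\varepsilon$-stationary* if $s(x)\le\varepsilon$.

**Proposition 2.1.** *For every $M$-problem:*

(i) *$s$ and $T$ are uniformly continuous, with moduli depending only on $\varphi$ and $M$.*

(ii) *If $\varphi(F(x),\nabla F(x)(u-x))\le-c<0$ for some $u\in X$, then $s(x)\ge\min\{c/2,\,c^2/(8M^2)\}$.*

(iii) *$x$ is stationary if and only if $s(x)=0$, and if and only if $T(x)=x$.*

*Proof.* The objective of (2.2) is uniformly continuous in $x$, uniformly in $u$, and it is $1$-strongly convex in $u$. This gives (i). For (ii), test (2.2) at $x+\lambda(u-x)$ with $\lambda=\min\{1,c/(4M^2)\}$. Assertion (iii) follows from (ii) and the uniqueness of $T(x)$. □

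An algorithm knows $\varphi$, $X$, $M$ and $\varepsilon$. An *evaluation* returns $F(x)$ and $\nabla F(x)$. A *local oracle* may return any information determined by the germ of $F$ at $x$, including all derivatives that exist.

**Definition 2.2.** The structure $K$ is *tractable* if, for all $M\geq 1$ and $\varepsilon>0$, there are a number $Q$ and a deterministic algorithm that finds an $\varepsilon$-stationary point of every finite-dimensional $M$-problem with at most $Q$ evaluations.

**Definition 2.3.** A piecewise $C^1$ path $\gamma$ in $\mathbb R^m$ is *descending* if $\varphi(\gamma,\gamma')<0$ everywhere, for both one-sided derivatives. A *cycle* is a closed descending path. The *core* $W$ of $K$ is the union of all descending paths that start on a cycle and end on a cycle.

## 3. A Steepest Descent-like Method with Midpoints

**Algorithm B.**

*Initialization.* Take $\varepsilon>0$ and $x^0\in X$. Set $S_0=\{x^0\}$.

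*Iterative step.* Solve (2.2) for each $x\in S_r$. If $s(x)\le\varepsilon$ for one of these points, return it. Otherwise set
$$S_{r+1}=T(S_r)\cup\{(x+x')/2:\ x,x'\in S_r\}.$$

The sets $S_r$ increase. With each point $x$, their union contains all trial points $x+2^{-j}(T(x)-x)$ of a backtracking search. The new feature is that descent is also restarted between points generated at different times. Since $|S_{r+1}|\le|S_r|^2+|S_r|$, a dimension-free bound on the number of rounds gives one on the number of evaluations.

**Proposition 3.1.** *Algorithm B terminates on every finite-dimensional $M$-problem.*

*Proof.* Otherwise, the closure $Z$ of $\bigcup_rS_r$ is compact and convex. By continuity, $T(Z)\subset Z$ and $s\ge\varepsilon$ on $Z$. Brouwer's theorem gives a fixed point of $T$ in $Z$, contradicting Proposition 2.1(iii). □

## 4. Convergence of the Method: General Case

**Theorem 4.1.** *For a continuous domination structure $K$, the following are equivalent.*

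(i) *For all $M$ and $\varepsilon$, the number of rounds of Algorithm B is bounded over all finite-dimensional $M$-problems and starting points.*

(ii) *$K$ is tractable.*

(iii) *For all $M$ and $\varepsilon$ there is $Q$ such that, for every $n$, some randomized algorithm finds an $\varepsilon$-stationary point of every $M$-problem on the unit ball of $\mathbb R^n$, with probability at least $1/2$, using $Q$ calls to a local oracle.*

(iv) *For all $M$ and $\varepsilon$ there is at least one $n$ for which some deterministic algorithm finds an $\varepsilon$-stationary point of every $M$-problem on the unit ball of $\mathbb R^n$ using at most $n/(m+1)-1$ evaluations.*

(v) *For all $M$, every $M$-problem in a Hilbert space satisfies $\inf_Xs=0$.*

We first move a counterexample to (v) onto a ball. We use the regularization of Lasry and Lions [15]. If $g:H\to\mathbb R$ is bounded and $L$-Lipschitz, then
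$$g_\lambda(x)=\sup_{x'}\inf_{x''}\Big[g(x'')+\frac{\|x''-x'\|^2}{4\lambda}-\frac{\|x'-x\|^2}{2\lambda}\Big]$$
is $L$-Lipschitz, has a Lipschitz derivative, and tends uniformly to $g$ as $\lambda\downarrow0$.

The value $g_\lambda(x)$ involves only the values of $g$ on $B(x,6\lambda L)$. The operation is monotone and commutes with translations and with adding constants. Hence any upper or lower bound on the Dini derivatives of $g$ in a fixed direction $v$, valid on $B(x,7\lambda L)$, also holds for $\nabla g_\lambda(x)v$.

**Lemma 4.1.** *Suppose that* (v) *fails in $H$, and let $B$ be the unit ball of $H$. Then there are $c>0$ and a bounded map $\tilde F:B\to\mathbb R^m$ with bounded Lipschitz derivative such that*
$$\forall x\in B\ \ \exists u\in B:\qquad\varphi\big(\tilde F(x),\nabla\tilde F(x)(u-x)\big)\le-c. \tag{4.1}$$

*Proof.* After rescaling the variable and enlarging $M$, we have an $M$-problem with $X\subset B$. Moreover, there is $c_0>0$ such that each $x\in X$ has a point $u(x)\in X$ with $\varphi(F(x),\nabla F(x)(u(x)-x))\le-c_0$. A partition of unity gives a smooth map $e:\mathbb R^m\to\mathbb R^m$ with $\varphi(y,-e(y))\le-2$.

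Let $P$ be the projection onto $X$, let $d(x)=\|x-Px\|$, and put $\nu(x)=(x-Px)/d(x)$ outside $X$. For small $\delta>0$, let $\pi$ be the projection onto $B(0,\delta)$ and define
$$f(x)=F(Px)+\nabla F(Px)\,\pi(x-Px).$$
This map is bounded and $3M$-Lipschitz. On $\{d>\delta\}$, it is constant along the normal rays of $X$. On $\{d<\delta\}$, (2.1) gives
$$\|f(x')-f(x)-\nabla F(Px)(x'-x)\|\le M\delta\|x'-x\|+\tfrac M2\|x'-x\|^2.$$

Regularize each component of $f$ with $\lambda$ sufficiently small. Since $\nu$ is Lipschitz on $\{d\ge\delta\}$, the resulting map $\tilde f$ satisfies $\tilde f=F\circ P+O(\delta)$, $\nabla\tilde f=O(1)$, and
$$\nabla\tilde f(x)=\nabla F(Px)+O(\delta)\ \text{ if }d(x)\le\delta/2,\qquad\|\nabla\tilde f(x)\nu(x)\|\le\delta^2\ \text{ if }d(x)\ge2\delta.$$
The implied constants do not depend on $\delta$.

Choose a smooth nondecreasing function $\rho$ that vanishes near $0$, with $\rho'\ge\delta^{-1/2}$ on $[\delta/2,2\delta]$, $\rho'\ge\delta$ on $[2\delta,2]$, and $\rho(2)=O(\sqrt\delta)$. Set $\tilde F=\tilde f+\rho(d)\,e(\tilde f)$. Its derivative is Lipschitz on $B$ and equals
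$$\nabla\tilde F\,v=\big(I+\rho(d)\nabla e(\tilde f)\big)\nabla\tilde f\,v+\rho'(d)\langle\nu,v\rangle\,e(\tilde f).$$
For small $\delta$ we have $\varphi(\tilde F,-e(\tilde f))\le-1$ on $B$.

If $d(x)\le\delta/2$, take $v=u(Px)-x$. Then $\rho'(d)\langle\nu,v\rangle\le0$. Sublinearity and uniform continuity of $\varphi$ give $\varphi(\tilde F,\nabla\tilde Fv)\le-c_0/2$ for small $\delta$.

If $d(x)\ge\delta/2$, take $v=Px-x=-d\nu$. For small $\delta$,
$$\varphi(\tilde F,\nabla\tilde Fv)\le d\,\big(O(\|\nabla\tilde f\,\nu\|)-\rho'(d)\big)\le-d\rho'(d)/2\le-\delta^2/4.$$
Fixing such a $\delta$ proves (4.1). □

By Proposition 3.1, the space $H$ in Lemma 4.1 is infinite-dimensional.

**Lemma 4.2.** *If* (v) *fails, then* (iv) *fails.*

*Proof.* Consider the problems $\tilde F\circ V$, where $V:\mathbb R^n\to H$ is a linear isometry. They are $M$-problems on the unit ball for one $M$. Let an algorithm make $Q$ evaluations, with $(m+1)(Q+1)\le n$, and count its output as one more evaluation.

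We define $V$ on a growing subspace. When $x$ is queried, we first extend $V$ isometrically so that its domain contains $x$. We then extend it so that its range contains the $m$ gradients of the components of $\tilde F$ at $Vx$. This uses at most $m+1$ dimensions. The answers $\tilde F(Vx)$ and $\nabla\tilde F(Vx)V$ are the same for all later extensions.

Finally, complete $V$ arbitrarily. For a queried point $x$, take $u$ from (4.1) at $Vx$. Then $\|V^*u\|\le1$ and
$$\nabla\tilde F(Vx)V(V^*u-x)=\nabla\tilde F(Vx)(u-Vx).$$
By Proposition 2.1(ii), $s$ exceeds a positive constant, independent of $n$, at the output. □

**Lemma 4.3.** *If* (v) *fails, then* (iii) *fails.*

*Proof.* By (4.1) and compactness, there are finite-dimensional subspaces $\{0\}=H_0\subset H_1\subset\cdots$ with the following property: for each $x\in B\cap H_j$, some $u\in B\cap H_{j+1}$ satisfies the inequality in (4.1) with $c/2$ in place of $c$.

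Fix a small $\tau\in(0,1)$ and put $\tau'=\tau\exp(-2/\tau)$. Choose a smooth nondecreasing $\chi$ with $\chi=0$ on $[0,\tau']$, $\chi=1$ on $[\tau,\infty)$ and $r\chi'(r)\le\tau$. Given $Q$, put $k=Q+1$ and $\kappa=\sqrt{\tau'/k}$. Write $x\in H_k$ as $\sum_{j=0}^{k-1}x_j$ with $x_j\in H_{j+1}\ominus H_j$, and define
$$t_j(x)=\sum_{i\ge j}(\|x_i\|-\kappa)_+^2,\qquad R(x)=x_0+\sum_{j\ge1}\chi(t_{j-1}(x))\,x_j.$$
Each $t_j$ is the squared distance to a convex set. So $\nabla t_j$ is $2$-Lipschitz and $\|\nabla t_j\|=2\sqrt{t_j}$. Since the blocks are orthogonal, $R$ maps $B\cap H_k$ into itself, and the norm and Lipschitz constant of $\nabla R$ are bounded in terms of $\tau$ alone.

*Descent directions.* Let $x\in B\cap H_k$ satisfy $\|x_{k-1}\|<\kappa$. Let $i\le k-1$ be the first index with $t_i(x)<\tau$, and put $\bar x=\sum_{j<i}x_j\in H_i$. We have
$$\|x_j\|^2\le2(t_j-t_{j+1})+2\kappa^2,$$
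so $\|R(x)-\bar x\|\le2\sqrt\tau$. Take the point $u\in B\cap H_{i+1}$ associated with $\bar x$. The coefficients of $x_0,\dots,x_i$ in $R(x)$ equal $1$. Therefore
$$\nabla R(x)(u-x)=u-R(x)+E,\qquad E=\sum_{j\ge1}\chi'(t_{j-1})\langle\nabla t_{j-1},u-x\rangle x_j.$$
Only indices with $\tau'\le t_{j-1}\le\tau$ contribute to $E$. Summing over them,
$$\|E\|^2\le16\tau^2\sum_j\frac{\|x_j\|^2}{t_{j-1}}\le32\tau^2\Big(\int_0^\tau\frac{dr}{\max\{r,\tau'\}}+1\Big)\le128\,\tau.$$
Thus $\tau$ can be fixed, independently of $Q$, so that at all such $x$
$$\varphi\big(\tilde F(R(x)),\nabla(\tilde F\circ R)(x)(u-x)\big)\le-c/4. \tag{4.2}$$

*Random embedding.* Let $V:H_k\to\mathbb R^n$ be a uniformly random linear isometry. The maps $\tilde F\circ R\circ V^*$ define $M$-problems on the unit ball, with $M$ independent of $Q$ and $n$. Let $\Pi_j$ be the projection onto $H_j$. If $\|x_i\|<\kappa$ for all $i\ge j$, then $R=R\circ\Pi_{j+1}$ near $x$.

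Fix the random choices of the algorithm. Denote its queries by $z^0,\dots,z^{Q-1}$ and its output by $z^Q$. Consider the simulated run in which $z^j$ is answered from $\tilde F\circ R\circ\Pi_{j+1}\circ V^*$. In this run, $z^j$ depends only on the restriction of $V$ to $H_j$. With $D=\dim H_k$, it follows that
$$\mathbb E\,\|(I-\Pi_j)V^*z^j\|^2\le D/(n-D).$$
So, with probability tending to $1$ as $n\to\infty$, these $Q+1$ norms are all less than $\kappa$. In that event the simulated run is the true one, and (4.2) applies at $V^*z^Q$. Using the feasible point $Vu$ in Proposition 2.1(ii), we see that $s(z^Q)$ exceeds a positive constant independent of $Q$ and $n$. Averaging over the random choices of the algorithm contradicts (iii). □

*Proof of Theorem 4.1.* Clearly (i) implies (ii), and (ii) implies (iii) and (iv). Each of the latter implies (v) by Lemmas 4.2 and 4.3.

Suppose that (i) fails for some $M$ and $\varepsilon$. For every $r$, choose an $M$-problem $F_r$ and a starting point for which Algorithm B survives $r$ rounds. Let $\mathcal E$ be the countable set of formal expressions built from the symbol $x^0$ by applying $T$ and taking midpoints. In the $r$th problem, each $a\in\mathcal E$ determines a point $x_r(a)$, a value of $F_r$ and $m$ gradients.

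Pass to a subsequence along which all these values converge, as do all inner products between these points and gradients. The limiting Gram kernel is positive semidefinite, so it is realized in a Hilbert space. We obtain points $x(a)$, values $F(x(a))$ and linear maps $\nabla F(x(a))$.

The inequalities (2.1) involve only values and inner products, so they pass to the limit. In particular, $F$ and $\nabla F$ are well defined and extend continuously to the closure $Z$ of $\{x(a):a\in\mathcal E\}$. The closed set $Z$ contains the midpoint of any two of its points and is therefore convex. We have constructed an $M$-problem on $Z$.

Testing (2.2) at $x(Ta)$ and passing to the limit gives $s(x(a))\ge\varepsilon$. By continuity, $s\ge\varepsilon$ on $Z$. Hence (v) fails. □

## 5. Convergence of the Method: Cyclic Case

We now verify condition (v) without a monotone scalarization. An endless descent trajectory must nearly close up in $\mathbb R^m$, and convexity of $X$ supplies a contraction of the resulting cycle.

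**Theorem 5.1.** *Let $K$ be continuous, and suppose that no cycle is homotopic to a constant loop within the core $W$. Then $K$ is tractable, and all assertions of Theorem 4.1 hold.*

*Proof.* Suppose that $s\ge\varepsilon>0$ for an $M$-problem in a Hilbert space.

*Step 1: a descent flow.* Mollify $\varphi$ in both variables. This gives a smooth $\tilde\varphi$, convex in its second argument, with $|\tilde\varphi-\varphi|\le\varepsilon/4$ on $B(0,M)\times B(0,2M^2)$. Let $\tilde T(x)$ solve (2.2) with $\tilde\varphi$ in place of $\varphi$. Then
$$\varphi\big(F(x),\nabla F(x)(\tilde T(x)-x)\big)\le-\varepsilon/2.$$
The new objective is $1$-strongly convex in $u$, and its gradient in $u$ is Lipschitz in $x$, uniformly for $u\in X$. Hence $\tilde T:X\to X$ is Lipschitz.

Picard iteration for
$$x(t)=\exp(-t)\,x(0)+\int_0^t\exp(r-t)\,\tilde T(x(r))\,dr$$
stays in $X$. So $\dot x=\tilde T(x)-x$ defines a semiflow $\Psi_t$ on $X$, and each $\Psi_t$ is Lipschitz. Every curve $y(t)=F(\Psi_t(x))$ satisfies
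$$\|y\|\le M,\qquad\|y'\|\le2M^2,\qquad\varphi(y,y')\le-\varepsilon/2.$$
By uniform continuity of $\varphi$, there is $\varrho>0$ with the following property.

($*$) On an interval of length at least $1$, such a curve remains descending after adding an affine function with values in $B(0,\varrho)$.

*Step 2: the flow enters the core.* Choose an integer $N$ such that, among any $N+1$ points of $B(0,M)\subset\mathbb R^m$, two are at distance at most $\varrho$. By ($*$), the piece of $y$ between two such points can be closed up, keeping its initial point fixed. Hence one of $y(0),\dots,y(N)$ lies on a cycle. So does one of $y(N+2),\dots,y(2N+2)$.

Applying ($*$) on each side of the time $N+1$, we can join these two points by a descending path through any point of $B(y(N+1),\varrho)$. Consequently,
$$B\big(F(\Psi_{N+1}(x)),\varrho\big)\subset W\qquad\text{for all }x\in X. \tag{5.1}$$

*Step 3: a contractible cycle.* Fix $x^0\in X$ and put
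$$h(\sigma,t)=F\big(\Psi_{N+1}((1-\sigma)x^0+\sigma\Psi_t(x^0))\big),\qquad\sigma\in[0,1],\ t\ge0.$$
Since $X$ is bounded, the paths $h(\cdot,t)$ are uniformly bounded and have a common Lipschitz constant. By the Arzelà–Ascoli theorem, there are integers $0\le i<j$ with $\|h(\sigma,i)-h(\sigma,j)\|\le\varrho$ for all $\sigma$. The curves
$$\gamma_\sigma(t)=h(\sigma,t)+\frac{t-i}{j-i}\big(h(\sigma,i)-h(\sigma,j)\big),\qquad t\in[i,j],$$
are closed, and they lie in $W$ by (5.1). The loop $\gamma_0$ is constant. Since $h(1,t)=F(\Psi_{N+1+t}(x^0))$, the loop $\gamma_1$ is a cycle by ($*$). This contradicts the hypothesis. □

**Remark 5.1.** The hypothesis holds trivially when there are no cycles. This is the case if all $K(y)$ lie in one closed convex pointed cone.

It is also the case for every continuous structure with $m=2$. Indeed, a cycle would yield an inscribed descending polygon, and then a simple closed one. The element $w(y)$ of least norm in $G(y)$ defines a continuous vector field without zeros, and $-w$ makes an acute angle with the tangents of this polygon. By the theorem of turning tangents, $w$ has winding number $\pm1$ along it. This is impossible for a field without zeros on the plane.

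## 6. Structures with Exponential Complexity

We consider the following condition.

**(H)** There are a closed convex cone $C\subset\bigcap_yK(y)$ and a point $\bar y$ such that each of the sets $\bar y+\operatorname{int}C$ and $\bar y-\operatorname{int}C$ contains a cycle.

Under (H), the segments from the upper cycle to $\bar y$ lie in the core and contract that cycle.

**Theorem 6.1.** *Let $K$ be continuous and satisfy* (H). *There are $M,\varepsilon,c>0$ such that, for every sufficiently large $n$, there is a finite family of $C^\infty$ maps $F:\mathbb R^n\to\mathbb R^m$ with the following properties.*

(i) *Each $F$ defines an $M$-problem on $X=B(0,5)$.*

(ii) *Each $F$ has exactly one stationary point $z^*$, both on $X$ and on $\mathbb R^n$. This point is the unique nondominated solution.*

(iii) *Every $\varepsilon$-stationary point in $X$ lies within $1/10$ of $z^*$.*

(iv) *For every randomized algorithm making at most $\exp(cn)$ calls to a local oracle, there is a member of the family on which its output lies within $1/10$ of $z^*$ with probability at most $\exp(-cn)$.*

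By Propositions 2.1(i) and 3.1, searching a net of $X$ takes $2^{O(n)}$ evaluations. So the complexity is $2^{\Theta(n)}$.

*Proof.* We build three maps $A_0,A_+,A_-$ around a hidden path. The first two are stationary at its start, and the third is stationary at its end. We join them through one extra variable so that only the last point remains stationary. All constants are independent of $n$ and of the path.

*Step 1: two curves in the image space.* Translate so that $\bar y=0$. Reverse the two cycles and parametrize them as $1$-periodic curves $\gamma_\pm$ in $\pm\operatorname{int}C$, with $\gamma_\pm'\in\operatorname{int}K(\gamma_\pm)$. Choose a closed convex cone $D$ with $D\setminus\{0\}\subset\operatorname{int}C$ whose interior contains $\gamma_+$ and $-\gamma_-$. Write $y\preceq y'$ if $y'-y\in D$. For each compact set $Y$ there is $c_Y>0$ with
$$\langle w,v\rangle\ge c_Y\|v\|\qquad(v\in D,\ w\in G(y),\ y\in Y). \tag{6.1}$$

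Put $e=\gamma_+(0)$. Let $b$ be a multiple of $e$ so large that $b-\gamma_+$ and $b+\gamma_-$ lie in $\operatorname{int}D$. Consider the curves equal to $\theta e$ and $-b+\theta(b+\gamma_-(0))$ for $\theta\le1$, and to $\gamma_+(\theta)$ and $\gamma_-(\theta)$, respectively, for $\theta\ge1$.

Convolve them with a sufficiently narrow even mollifier. The resulting smooth curves $\Gamma_\pm$ are unchanged for $\theta\le1/2$ and are eventually periodic. For some $\eta\in(0,1/8]$, some $c_0>0$ and all $\theta\ge0$,
$$\begin{gathered}-b\preceq\Gamma_-(\theta)\preceq0,\qquad\min\{\theta,\eta\}\,e\preceq\Gamma_+(\theta)\preceq b,\\ \langle w,\Gamma_\pm'(\theta)\rangle\ge c_0\quad\text{for }w\in G(\Gamma_\pm(\theta)).\end{gathered}\tag{6.2}$$
The last inequality survives mollification because $\varphi$ is continuous and convex in its second argument.

*Step 2: the path.* Let $\mu=1/512$. Let $u_0,\dots,u_{L+1}\in\mathbb R^{n-1}$ be unit vectors with $u_0\perp u_1$ and $|\langle u_i,u_j\rangle|\le\mu$ for $i\ne j$. Let $\psi$ be the convolution of $(1-|t|)_+$ with an even mollifier supported in $[-1/4,1/4]$. Define
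$$\xi(t)=\sum_ia_i(t)u_i,\qquad a_i(t)=\psi(t+\tfrac12-i),\qquad t\in[-\tfrac14,L+\tfrac14].$$
At most three consecutive coefficients are nonzero. They satisfy $\sum a_i(t)=1$ and $\sum i\,a_i(t)=t+\frac12$. Moreover, $\xi(t)=\xi(0)+t(u_1-u_0)$ for $|t|\le1/4$, and $\xi(L)=(u_L+u_{L+1})/2$.

If $|t-t'|\le3$, the two identities give $\|a(t)-a(t')\|_1\ge|t-t'|/5$. Otherwise this norm equals $2$. Since at most six of the $u_i$ are involved,
$$\|\xi(t)-\xi(t')\|\ge(\tfrac16-\mu)^{1/2}\|a(t)-a(t')\|_1\ge\tfrac1{15}\min\{|t-t'|,1\}.$$
Also, each derivative of $\xi$ is uniformly bounded.

Fix a sufficiently small absolute constant $r\le1/10$, and let $\Omega$ be the open $r$-neighborhood of $\xi([-\frac18,L+\frac18])$. For $x\in\Omega$, the parameters with $\|x-\xi(t)\|<r$ lie in an interval of length at most $30r$, on which $\|x-\xi(t)\|^2$ is uniformly strongly convex. So there is a unique nearest parameter $t(x)$. Put $p(x)=\|x-\xi(t(x))\|^2$.

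By the implicit function theorem, $t$ and $p$ are smooth, with uniformly bounded derivatives of each positive order. We have $\nabla p=2(x-\xi)$ and $\nabla t=\xi'/(\|\xi'\|^2-\langle x-\xi,\xi''\rangle)$. Hence, for some $c_1>0$,
$$\nabla p\perp\nabla t,\qquad\|\nabla p\|^2=4p,\qquad\|\nabla t\|\ge c_1. \tag{6.3}$$

*Step 3: the three maps.* Let $\beta$ be smooth, with $\beta=0$ on $(-\infty,0]$, $\beta=1$ on $[1,\infty)$ and $\beta'>0$ on $(0,1)$. Put $\omega(t)=\int_0^t\beta$. Let $\tau$ be smooth, with $\tau(t)=2t^2$ for $|t|\le1/4$, $\tau'>0$ on $(0,\infty)$ and $\tau(t)=t$ for $t\ge1$. For $0<4\delta<\min\{r^2,\omega(1/8)\}$, define on $\Omega$
$$\theta_+=p+\tau(t),\qquad\theta_-=p+\tau(L-t),\qquad q=\frac{p+\omega(-t)+\omega(t-L)}{\delta}.$$
The set $\{q\le4\}$ is a compact subset of $\Omega$. Put $q=\infty$ outside $\Omega$. The maps
$$A_\pm=(1-\beta(q-1))\,\Gamma_\pm(\theta_\pm)+\beta(q-1)\,b+\beta\big(\tfrac{q-1}2\big)e$$
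are then smooth on $\mathbb R^{n-1}$.

Write $\operatorname{res}(A,x)=\min\{\|\nabla A(x)^Tw\|:w\in G(A(x))\}$. We claim that $\delta$ can be fixed so that, for some $c_2>0$,
$$\operatorname{res}(A_\pm,x)\ge c_2\min\{1,\sqrt{\theta_\pm(x)}\}\qquad\text{whenever }q(x)\le5/2. \tag{6.4}$$
For $w\in G(A_\pm(x))$ we have $\nabla A_\pm^Tw=\alpha_1\nabla\theta_\pm+\alpha_2\nabla q$, where
$$\alpha_1=(1-\beta(q-1))\langle w,\Gamma_\pm'\rangle,\qquad\alpha_2=\beta'(q-1)\langle w,b-\Gamma_\pm\rangle+\tfrac12\beta'\big(\tfrac{q-1}2\big)\langle w,e\rangle\ge0.$$
By (6.2) and continuity of $G$, there is $q_0\in(1,2)$, independent of $\delta$, such that $\alpha_1\ge c_0/2$ when $q\le q_0$. As functions of $(p,t)$, both $\theta_\pm$ and $q$ increase in $p$, and their $t$-derivatives never have opposite signs. Thus $\langle\nabla\theta_\pm,\nabla q\rangle\ge0$ by (6.3). For $q\le q_0$ we obtain $\|\nabla A_\pm^Tw\|\ge\frac{c_0}2\|\nabla\theta_\pm\|$, and (6.3) gives (6.4).

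For $q_0\le q\le5/2$, the coefficient $\alpha_2$ has a positive lower bound and $\alpha_1\nabla\theta_\pm$ is bounded, both independently of $\delta$. So it suffices to show that $\|\nabla q\|\to\infty$ uniformly there as $\delta\to0$. If $p\ge\delta/2$, then $\|\nabla q\|\ge\sqrt{2/\delta}$. Otherwise $\sigma=\operatorname{dist}(t,[0,L])$ satisfies $\delta/2\le\omega(\sigma)\le3\delta$. Then $\sigma\to0$, and convexity of $\omega$ gives $\|\nabla q\|\ge c_1/(2\sigma)$. This proves the claim.

Next, put $A_0(x)=g(\|x-\xi(0)\|^2)\,e$. Here $g$ is smooth on $[0,\infty)$, with $g(t)=t$ near $0$, $g'>0$ and $g(t)\le\min\{t,\eta\}$. At each $x\in\Omega$, either $\theta_+=\|x-\xi(0)\|^2$ or $\theta_+\ge1/8$. By (6.2), the differences
$$E_0=A_+-A_0,\qquad E_1=A_+-A_-$$
therefore take values in $D$. We have $E_1=0$ where $q\ge2$. On a ball $B(\xi(0),r_0)$ of fixed radius, we have $E_0=0$ and $q\le1$. Define
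$$\kappa_0=\beta\big(1-\|x-\xi(0)\|^2/r_0^2\big),\qquad\kappa_1=\beta(q-2).$$
Then $\kappa_0\kappa_1=0$, $\kappa_0E_0=0$ and $\kappa_1E_1=0$.

*Step 4: the objective.* For $z=(x,h)\in\mathbb R^{n-1}\times\mathbb R$, set
$$F=A_+-\beta(-h)E_0-\beta(h)E_1+\big[\kappa_0(h-1)^2+\kappa_1(h+1)^2+\omega(|h|-1)+\omega(\|x\|-2)\big]e.$$
This map and its first two derivatives are uniformly bounded on $B(0,6)$, which proves (i). Moreover,
$$\partial_hF=\beta'(-h)E_0-\beta'(h)E_1+2\kappa_0(h-1)e+2\kappa_1(h+1)e+\operatorname{sign}(h)\beta(|h|-1)e. \tag{6.5}$$

At each point, these five terms all lie in $D$ or all lie in $-D$. This is clear for $|h|\ge1$. For $-1<h\le0$, only the third term can lie outside $D$, and if it is nonzero, the others vanish. For $0\le h<1$, the same holds for the fourth term and $-D$. By (6.1), on $X$ the quantity $|\langle w,\partial_hF\rangle|$ is therefore at least a constant times the sum of the five norms, for all $w\in G(F)$.

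If $\|z\|\ge4$, then $|h|\ge2$ or $\|x\|\ge3$. The derivative of $F$ in the direction $(0,\operatorname{sign}h)$, respectively $(x/\|x\|,0)$, is then $\succeq e$. Such points are not stationary, and $s$ has a positive lower bound on those in $X$.

If $\|z\|\le4$, all directions of norm at most $1$ are feasible. The minimax theorem gives $\min_{\|v\|\le1}\varphi(F,\nabla Fv)=-\operatorname{res}(F,z)$. So $s\to0$ implies $\operatorname{res}\to0$ by Proposition 2.1(ii).

Put $z^*=(\xi(L),1)$. Take any sequence of instances, of possibly different dimensions, and points $z_k=(x_k,h_k)\in X$ with $s(z_k)\to0$. We show that $\|z_k-z^*\|\to0$. Passing to a subsequence, we may assume that $\|z_k\|\le4$ and $h_k\to h$. All five terms of (6.5) tend to zero, so $|h|\le1$.

If a nonnegative function with uniformly bounded second derivative on $B(x_k,1)$ tends to zero at $x_k$, so does its gradient. This applies to $\kappa_0$ and $\kappa_1$. It also applies to $E_0$ and $E_1$, because the dual cone of $D$ spans $\mathbb R^m$. We use this fact and the continuity of $G$ in three cases.

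*Case 1: $h=-1$.* Then $\kappa_0(x_k)\to0$. The value and $x$-derivative of $F$ differ by $o(1)$ from those of $A_0+\omega(\|x\|-2)e$. Since $\langle x-\xi(0),x\rangle\ge0$ for $\|x\|\ge2$, the residual of this map on $B(0,4)$ is at least a constant times $\|x-\xi(0)\|$. Hence $\|x_k-\xi(0)\|\to0$ and $\kappa_0(x_k)\to1$, a contradiction.

*Case 2: $-1<h<1$.* Then $\kappa_0$, $\kappa_1$, $\beta(-h_k)E_0$ and $\beta(h_k)E_1$ tend to zero at $x_k$, together with their $x$-derivatives. Eventually $q(x_k)\le5/2$, so $\|x_k\|<2$. It follows that $\operatorname{res}(A_+,x_k)\to0$. By (6.4), $\|x_k-\xi(0)\|\to0$, which gives the same contradiction.

*Case 3: $h=1$.* Then $\kappa_1(x_k)\to0$, so eventually $q(x_k)\le5/2$, and $\operatorname{res}(A_-,x_k)\to0$. By (6.4), $\|x_k-\xi(L)\|\to0$.

This proves (iii) and shows that no point other than $z^*$ is stationary.

The value $F(z)$ is a convex combination of $A_0,A_+,A_-$ plus a nonnegative multiple of $e$. Hence $F\succeq-b=F(z^*)$. Since $D$ is pointed, $\nabla F$ vanishes wherever $F=-b$. So $z^*$ is stationary, and $F(z)-F(z^*)\in C\setminus\{0\}$ for all $z\ne z^*$. Thus $z^*$ dominates every other point. As the cones $K(y)$ are pointed, no point dominates $z^*$. This proves (ii).

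*Step 5: hiding the path.* Let $u_0,u_1$ be the first two coordinate vectors. Hoeffding's inequality for random sign vectors gives, in their orthogonal complement, a set $\mathcal U$ of
$$N=\lfloor\exp(\mu^2(n-3)/4)\rfloor$$
unit vectors whose pairwise inner products are at most $\mu$ in absolute value. Put $Q=\lfloor N^{1/3}\rfloor$ and $L=2Q+1$. Draw $u_2,\dots,u_{L+1}$ from $\mathcal U$ uniformly without replacement.

For $\|x\|\le2$, let $\Lambda(x)=\{u\in\mathcal U\cup\{u_0,u_1\}:\langle x,u\rangle\ge1/8\}$. Otherwise let $\Lambda(x)=\emptyset$. Summing over its $k$ elements gives $k/8\le2\sqrt{k+\mu k^2}$, so $k\le512$.

Call the $j$th query $(x,h)$ *lucky* if $\Lambda(x)$ contains some $u_i$ with $i\ge2j$. If $\|x-\xi(t)\|<r$, some $a_i(t)$ is at least $1/3$, and then $u_i\in\Lambda(x)$. So for a query that is not lucky, the part of $\xi$ at distance less than $r$ from $x$ involves only $u_0,\dots,u_{2j+1}$. Consequently, all instances that share these vectors, and for which the query is not lucky, have the same germ at $(x,h)$.

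Fix the random choices of the algorithm and count its output as query $Q+1$. Simulate a run by answering query $j$ with this common germ, or with a default answer if there is no such instance. In this run, query $j$ depends only on $u_0,\dots,u_{2j-1}$. It is therefore lucky with probability at most $512L/(N-L)$. If no query is lucky, the simulated run is the true one.

An output within $1/10$ of $z^*$ has $u_{L+1}\in\Lambda(x)$ and is lucky. Hence the probability of success is at most
$$512(Q+1)L/(N-L)=O(N^{-1/3}).$$
Averaging over the random choices of the algorithm proves (iv). □

## 7. Illustrative Examples

**Example 7.1 (a transition governed by the core).** In $\mathbb R^3$, use cylindrical coordinates $(r,\alpha,y_3)$, with angular and vertical unit vectors $e_\alpha$ and $e_3$. Fix $0<\eta\le1/10$ and $a>\eta$. The *tubes* are the closed $\eta$-neighborhoods of the two circles $\{r=1,\ y_3=\pm a\}$.

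Let $\zeta:\mathbb R^3\to[0,\pi/6]$ be smooth, equal to $\pi/6$ on the circles and zero outside the tubes. Consider (1.1) with
$$l=\frac{\cos\zeta\;e_3+\sin\zeta\;e_\alpha}{\cos(\pi/4+\zeta)}.$$
Then $K(y)$ is circular with half-angle $\pi/4+\zeta$. It contains $C=\{v:v_3\ge(v_1^2+v_2^2)^{1/2}\}$, with equality outside the tubes. Both circles, suitably oriented, are cycles. We claim that

- $K$ is tractable if $a<1-2\eta$;
- $K$ has exponential complexity if $a>1$.

For $a>1$, condition (H) holds with $\bar y=0$.

Let $a<1-2\eta$. Outside the tubes, $y_3$ strictly decreases along descending paths, and the horizontal displacement is at most the vertical one. So every cycle meets a tube, stays within the range of heights of that tube, and satisfies $|r-1|\le3\eta$.

In that region, $K(y)$ lies in the cone of half-angle $5\pi/12$ about $e_3+e_\alpha/\sqrt3$. The vector $e_3+e_\alpha/(\sqrt3\,r)$ makes an angle smaller than $\pi/12$ with this axis. Thus $y_3'+\alpha'/\sqrt3<0$ along every cycle, and every cycle has nonzero winding number about the vertical axis.

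A descending path from a tube to the vertical axis and back to a tube loses height at least $2(1-\eta)$. This exceeds $2(a+\eta)$, so the core avoids the axis. Theorem 5.1 applies.

Following a single descent trajectory does not suffice here. For $F(x)=(x_1,x_2,a)$ on the disc of radius $2$, the equation $\dot x=T(x)-x$ has the unit circle as a periodic orbit, on which $s$ is a positive constant.

**Example 7.2 (analytic positive weights).** Let $m=3$ and, with indices modulo $3$,
$$l_i(y)=3+2\tanh(y_{i+2}-y_{i+1}).$$
All weights lie between $1$ and $5$, so $\mathbb R^3_+\subset K(y)$. For $\gamma_i(t)=\cos(t-2\pi(i-1)/3)$, we have $\sum_i\gamma_i'=0$, $\gamma_{i+2}-\gamma_{i+1}=\sqrt3\,\gamma_i'$ and $\max_i|\gamma_i'|\ge\sqrt3/2$. Therefore
$$l(\gamma)^T\gamma'=2\sum_i\gamma_i'\tanh(\sqrt3\,\gamma_i')\ge\sqrt3\tanh(3/2)>\sqrt{3/2}=\|\gamma'\|.$$
The function $l$ is invariant under translations along $(1,1,1)$. So the curves $\gamma\pm(2,2,2)$, traversed backwards, are cycles, and (H) holds with $C=\mathbb R^3_+$. By Remark 5.1, three is the smallest number of objectives for which exponential complexity at fixed accuracy can occur.

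## 8. Conclusions

For continuous domination structures and smooth problems on bounded convex sets, steepest descent steps and midpoints suffice for a dimension-free guarantee whenever any method has one. Neither a common pointed cone nor the absence of cycles is necessary. Such a guarantee can fail only if some cycle is contractible within the core, and under (H) it fails exponentially.

Three questions remain. First, for a general intractable structure, our deterministic lower bound is only linear in $n$, and we do not know whether it is always exponential. Second, it would be useful to have a necessary and sufficient form of Theorem 5.1 stated in terms of cycles alone. Finally, a practical implementation would require an economical rule for selecting the midpoints.
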